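# THE COST OF DERIVATIVE FREE MULTILEVEL OPTIMIZATION IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex function on $\mathbb R^n$, bounded below and with bounded Hessian, is available only through discretizations. A value at a level with error $\delta$ in the $C^2$ norm costs $\delta^{-\beta}$. For fixed $n\ge2$ we study the worst case cost of finding a point with gradient norm at most $\epsilon$, measured in evaluations of accuracy $\epsilon$. This cost stays bounded as $\epsilon\to0$ if and only if $\beta>n-1$. For $n/2<\beta\le n-1$ its exact order for randomized methods is $\log\log(1/\epsilon)$, attained in expectation by a recursive derivative free algorithm. Deterministic methods need a positive power of $1/\epsilon$ whenever $\beta<n-1$. For $n\ge4$ and $\beta<n/2$, so do randomized methods. The lower bounds also hold for methods that use derivatives.

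**Keywords:** Derivative-free optimization; multilevel optimization; full multigrid efficiency; oracle complexity; randomized algorithms.

**AMS Subject Classification:** 90C56, 90C60, 90C26, 65K05, 65N55.

## 1. Introduction

In many design problems governed by differential equations there are few unknown parameters, and the expense lies in solving the state equation. The mesh can be chosen at each evaluation, so the objective comes with a hierarchy of approximations. The goal inherited from multigrid methods [2] is to solve the problem to the accuracy of the finest mesh at the cost of a few evaluations on that mesh. We call one such evaluation a *work unit*. Karasözen [8] carried the multilevel schemes of [6, 9] over to derivative free optimization. On a shape problem with four parameters, the number of evaluations per level in his experiments becomes constant as the mesh is refined. This raises the question of when a bounded number of work units can be guaranteed for nonconvex problems.

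The known results do not answer it. The worst case bounds in [4, 6] have the same order in the tolerance $\epsilon$ as the corresponding single level bounds. Paing and Jacot [11] show that smooth convex minimization costs a bounded number of accurate gradients when accuracy $\delta$ costs $\delta^{-\beta}$ with $\beta>2$. They leave the nonconvex case open. For exact evaluations in fixed dimension, the number of queries needed to find a critical point has been studied in [3, 7, 13]. Its exponent was recently determined in most dimensions by Zhou, Liu and Suzuki [14] and by Ou, Paudice and Wang [10]. These query counts are $O(\epsilon^{-2})$ and say nothing about the accuracy of the queries. For $\beta\ge2$ they therefore give no lower bound beyond the order of one work unit.

In this paper we show that there are two thresholds. For unconstrained problems in a fixed dimension $n\ge2$, with discretization errors measured in the $C^2$ norm, the optimal number of work units is as follows.

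| Cost exponent | Randomized methods | Deterministic methods |
|---|---|---|
| $\beta>n-1$ | $\Theta(1)$ | $\Theta(1)$ |
| $n/2<\beta<n-1$ | $\Theta(\log\log(1/\epsilon))$ | $\Omega(\epsilon^{-(n-1-\beta)/n})$ |
| $\beta<n/2$, $n\ge4$ | $\Omega(\epsilon^{-(n-2\beta)/n})$ | $\Omega(\epsilon^{-(n-1-\beta)/n})$ |

In the middle range, multigrid efficiency fails by exactly a double logarithm, and randomization is necessary to come that close.

We use several earlier ideas. The models are multilevel interpolants as in [12], and the final descent uses the gradient correction of [6, 8, 9]. The deterministic search is the parallel trap of [3, 7], run with a precision that depends on the scale. The randomized search uses Aldous's sampling [1] and Ekeland's penalty [5]. Sampling followed by exploration of a sublevel component appears in [10] for exact evaluations. Hidden descent channels go back to [13], and nested platforms are used in [14]. Exits spread over a wall, and paths extended between blocks of queries, are used in [10]. The new elements are a recursion that reaches its finest scale only $O(\log\log(1/\epsilon))$ times, and examples in which the chance of learning something from a query is bounded by its cost at all levels simultaneously.

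Section 2 describes the problem and the algorithms. Section 3 constructs the worst case examples, and Section 4 proves the bounds.

## 2. Derivative free multilevel search

Fix $n\ge2$ and $\beta>0$. The letters $c,C$ denote positive constants depending only on $n$ and $\beta$, and $\epsilon$ is sufficiently small. We write $\|\cdot\|$ for the Euclidean or spectral norm and $|\cdot|$ for the maximum norm. The problem is to find an *$\epsilon$-critical point*, that is,

$$x\in\mathbb R^n\quad\text{with}\quad\|\nabla f(x)\|\le\epsilon. \tag{1}$$

A *hierarchy* consists of $f,f_0,f_1,\ldots\in C^2(\mathbb R^n)$ satisfying the following assumptions.

- A.1: $\|\nabla^2f\|\le1$ on $\mathbb R^n$.
- A.2: $f(0)-\inf f\le1$.
- A.3: $|f_i-f|$, $\|\nabla(f_i-f)\|$ and $\|\nabla^2(f_i-f)\|$ are at most $2^{-i}$ on $\mathbb R^n$.

A method adaptively requests values $f_i(x)$ and returns a point. A value at level $i$ costs $2^{\beta i}$, which is $(2^i\epsilon)^\beta$ work units. Only evaluations are charged. If mesh width $h$ gives error $h^p$ at cost $h^{-d}$, then $\beta=d/p$.

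Let $W_{\rm det}(\epsilon)$ be the least worst case number of work units of a deterministic method that solves (1) for every hierarchy. Let $W_{\rm ran}(\epsilon)$ be the least worst case expected number for a randomized method that succeeds with probability at least $2/3$ on every hierarchy. Clearly $W_{\rm ran}\le W_{\rm det}$.

In the rest of this section $\beta>n/2$. The corrections $d_0=f_0$ and $d_i=f_i-f_{i-1}$ satisfy

$$\|\nabla^2d_i\|\le3\cdot2^{-i}. \tag{2}$$

Put $\delta=\epsilon/64$ and define a function on the lattice by

$$\Phi(z)=\delta^{-1}\min\{f(x):|x-z|\le1/2\},\qquad z\in\mathbb Z^n.$$

Then $\Phi(0)-\inf\Phi\le1/\delta$. Fix $\mu\in(1/2,\beta/n)$. On the cube $|x-z|\le1/2$ we use the model

$$Q_z=\sum_{i=0}^kI_id_i, \tag{3}$$

where $I_i$ is piecewise multilinear interpolation with $\lceil2^{\mu(k-i)}\rceil$ equal intervals per side. For a suitable $k$, the number $\delta^{-1}\min Q_z$ is within a prescribed $\eta$ of $\Phi(z)$ (Lemma 4.1). We call it an estimate with *precision* $\eta$. If $G-\Phi$ is a known function, this also gives estimates $\tilde G$ of $G$.

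Lattice points $w,z$ are *neighbors* if $|w-z|=1$. For $U\subset\mathbb Z^n$, let $\partial U$ be the set of points outside $U$ with a neighbor in $U$. We call $z$ *stable* if $\Phi(w)\ge\Phi(z)-1$ for all its neighbors $w$. Both algorithms first find a stable point.

To *select* from $z$ and a finite set $Y$, we estimate $G$ at these points with precision $\eta$. We take the point $w\in Y$ with the least estimate if $\tilde G(w)\le\tilde G(z)-2\eta$, and otherwise we take $z$. The selected point $z'$ satisfies

$$G(z')\le G(z),\qquad G(z')\le G(w)+4\eta\quad\text{for all }w\in Y. \tag{4}$$

**Algorithm R.** Choose $\tau\in(0,1)$ with $(1-\tau)\beta\ge(1+\tau)n/2+\tau$. Put $r_0=2/\delta$ and $r_{j+1}=r_j^{1-\tau}$. Let $J$ be the first index with $r_J\le\lambda_0$. For a large constant $\lambda_0$,

$$\sum_{j<J}r_j^{-\tau}\le\frac12,\qquad J\le C\log\log(1/\epsilon). \tag{5}$$

The algorithm calls $\mathrm{Search}_0(\Phi,\mathbb Z^n,0)$. The procedure $\mathrm{Search}_j(G,U,z)$ below either *returns* a point to its caller or *stops* the whole search.

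**Step 0: Finest scale.** If $j<J$, go to Step 1. Otherwise estimate $G$ with precision $1/10$ at $z$ and its neighbors in $U$. If none of these neighbors satisfies $\tilde G(w)\le\tilde G(z)-3/10$, stop with $z$. If one does, move $z$ there and repeat. After $\lceil10r_J\rceil$ moves, return $z$.

**Step 1: Sampling.** Put

$$G'=G+r_j^{-\tau}|\cdot-z|,\qquad\Lambda=\{w\in\mathbb Z^n:|w-z|\le r_j^{1+\tau}\},\qquad\eta=r_{j+1}/9.$$

Steps 1, 3 and 4 use $G'$ and precision $\eta$. Draw $M=\lceil\sqrt{\#\Lambda}\,\rceil$ independent uniform points of $\Lambda$. Select $z_1$ from $z$ and those drawn points that lie in $U$.

**Step 2: Recursive decrease.** Put $z_2=\mathrm{Search}_{j+1}(G',U,z_1)$.

**Step 3: Exploration.** Accept $z_2$. Test, once each, the points $w\in U$ that have an accepted neighbor, and accept $w$ if $\tilde G'(w)\le\tilde G'(z_2)+2\eta$. As soon as an accepted point lies outside $\Lambda$, return it.

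**Step 4: Restriction.** Otherwise let $U'$ be the final set of accepted points. Select $z_3$ from $z_2$ and $U'$, and call $\mathrm{Search}_{j+1}(G',U',z_3)$.

**Algorithm D.** Here $\beta>n-1$, and $\tau\in(0,1)$ is chosen with $(1-\tau)\beta>n-1$. Again $\lambda_0$ is a large constant.

**Step 0: Initialization.** Put $\Lambda=\{w\in\mathbb Z^n:|w|\le4/\delta\}$, $z=0$ and $\sigma=1/4$.

**Step 1: Cutting.** While the longest side $\lambda$ of the box $\Lambda$ is at least $\lambda_0$, do the following. Take the two lattice cross sections at distance $\lfloor\lambda/3\rfloor$ from the ends of that side. Select $z'$ from $z$ and these sections, using $G=\Phi+\sigma|\cdot-z|$ and $\eta=\lambda^{1-\tau}$. Remove the section farther from $z'$, and keep the part of $\Lambda$ containing $z'$. Replace $z$ by $z'$ and $\sigma$ by $\sigma+24\lambda^{-\tau}$.

**Step 2: Termination.** Select a point from $z$ and $\Lambda$, using $G=\Phi+\sigma|\cdot-z|$ and $\eta=1/8$. Stop with this point.

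**Final descent.** Both algorithms finish in the same way. If the search stops with $z$, let $x_0$ minimize the model (3) of precision $1$. Let $k$ be the least integer with $2^{-k}\le\epsilon/32$, and put

$$g(x)=f(x)+\frac\epsilon4\|x-x_0\|^2,\qquad\nu=\frac{\beta-1}2,\qquad p_i=\lceil2^{i-\nu(k-i)}\rceil.$$

Let $h=c\epsilon$ with $c$ small. At iteration $t=0,1,\ldots$, for each $i\le k$ with $p_i$ dividing $t$, recompute the forward difference gradient of $d_i$ at $x_t$ with increment $h$. Let $v_t$ be the sum of the $k+1$ stored difference gradients and $\frac\epsilon2(x_t-x_0)$. If $\|v_t\|\le\epsilon/4$, output $x_t$. Otherwise put $x_{t+1}=x_t-hv_t/\|v_t\|$.

## 3. Worst case examples

Each example has a narrow descending tube, and all its $\epsilon$-critical points lie near the end of the tube. The tube crosses wider depressions, called terraces. Near the beginning of a terrace the tube is shallow, so the coarse levels need not show it.

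### 3.1. Tubes and terraces

Write $m=n-1$ and $x=(s,y)\in\mathbb R\times\mathbb R^m$, and call $s$ the time. Put $N_x=\{x':|x'-x|<1/10\}$. Fix a smooth probability density $\varphi$ with compact support in $N_0$. The sign of a vector is taken componentwise, with $\operatorname{sgn}0=1$.

A *path* is a map $\gamma:\mathbb R\to\mathbb R^m$ that is 1-Lipschitz for $|\cdot|$ and vanishes for $s\le10$. Put $\rho(x)=|y-\gamma(s)|$. The *sleeve* of $\gamma$ over $[a,b]$ is

$$\Sigma(a,b)=\{x:\rho(x)\le\min(6,s-a),\ s\le b\}.$$

A set *recedes at $x$ along $V$* if its indicator is nonincreasing along every segment in $N_x$ with direction $V$. A *terrace* with lifetime $[a,b]$, where $a\ge10$, is a Borel set $\Omega\subset\{a\le s\le b,\ |y|\le s\}$ with two properties.

- T.1: $\Omega\cap\{\rho\le6\}=\Sigma(a,b)$.
- T.2: At every $x$ with $\rho(x)>5$, the set $\Omega$ recedes along some $(1,v)$ with $|v|\le1$.

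Finitely many terraces $\Omega_k$ are *compatible* if, whenever $\rho(x)>5$, at most one of their indicators is nonconstant on $N_x$. Take compatible terraces with lifetimes $[a_k,b_k]$ and an end time $S\ge\max a_k+10$. Define

$$B=\max\{s,-s+(|y|-2)_+\},\qquad E=\max_k2a_k1_{\Omega_k},\qquad T=-s+(\rho-2)_+,$$

$$F=\begin{cases}T&\text{on the tube }\{\rho\le4,\ s\le S\},\\ B-E&\text{elsewhere.}\end{cases} \tag{6}$$

**Lemma 3.1.** *The function $\bar F=F*\varphi$ satisfies $\bar F(0)-\inf\bar F\le S+1$ and $\|\nabla^2\bar F\|\le CS$. Moreover,*

$$\|\nabla\bar F(x)\|\ge\frac1{3\sqrt n}\qquad\text{if }|x-(S,\gamma(S))|>6.$$

*Proof.* We have $B\ge0$, and $B=s$ where $s\ge0$ and $|y|\le2s+2$. On $\{\rho\le4\}$,

$$T\le B-E. \tag{7}$$

Indeed, if $E=2a_k$, then T.1 gives $T\le-a_k\le s-2a_k$. If $E=0$, then $T$ is the second term of $B$ for $s\le10$ and is negative for $s>10$.

From the definitions, $F\ge-S$, $|F-B|\le2S$, and $F\le1$ on $N_0$. Since $B$ is Lipschitz, the first two assertions follow.

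For the last one it suffices to find $V$ with $|V|\le3$ such that $F(x'+tV)\ge F(x')+t$ whenever $t\ge0$ and both points lie in $N_x$. This gives $\langle\nabla\bar F(x),V\rangle\ge1$.

Let $\varsigma=\operatorname{sgn}(y-\gamma(s))$, evaluated at $x$. On $N_x$ each $y_i-\gamma_i(s)$ differs from its value at $x$ by less than $1/5$. Hence, if $\rho(x)\ge1$, then $\rho=\max_i\varsigma_i(y_i-\gamma_i(s))$ on $N_x$. In that case $\rho$ increases at rate at least $2$ along $(\pm1,3\varsigma)$. Points with $\rho(x)\le5$ and $|s-S|<1$ are excluded by hypothesis, so four cases remain.

(a) Let $\rho(x)\le3$ and $s\le S-1$. Then $F=T$ on $N_x$. Take $V=(-1,0)$ if $\rho(x)<1$, and $V=(-1,3\varsigma)$ otherwise.

(b) Let $3<\rho(x)\le5$ and $s\le S-1$. Take $V=(1,3\varsigma)$. Then $T$ increases at rate at least $1$. So does $B$, which on $N_x$ equals $\max(s,T)$ if $s\le9$ and equals $s$ otherwise. By T.1 all terraces recede along $V$, so $E$ does not increase. A segment with direction $V$ can leave the tube but cannot enter it, and (7) covers the segments that leave.

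(c) Let $\rho(x)\le5$ and $s\ge S+1$. On $N_x$ we have $F=s-E$, and $\Omega_k$ coincides with $\{s\le b_k\}$. Take $V=(1,0)$.

(d) Let $\rho(x)>5$. If $N_x$ meets a terrace, then $F=s-E$ on $N_x$, and compatibility and T.2 supply $V$. Otherwise $F=B$ on $N_x$, and we take $V=(1,3\operatorname{sgn}y)$. If $|y|\ge3$, both terms of $B$ increase at rate at least $1$. If $|y|<3$, then $s>10$ and $B=s$ on $N_x$. □

### 3.2. The levels

Put $D=\kappa_0/\epsilon$ with a small constant $\kappa_0$. Each example consists of functions $F^0,\ldots,F^K$ of the form (6), with times $a_0<\cdots<a_K\le D-10$. The path rests at $\xi_k=\gamma(a_k)$ during $[a_k,a_k+10]$. The function $F^k$ has terraces with indices $0,\ldots,k$ and end time $a_k+10$. It does not depend on the later course of the path. When checking T.1 and T.2 for $F^k$, we may therefore continue the path as we like.

We call $\Delta_k=F^{k+1}-F^k$ the $k$th *stage*. On the last terrace of $F^k$, both $F^k$ and $F^{k+1}$ will lie between $-s$ and $s-2a_k$, since terraces are only added or enlarged. Thus

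$$|\Delta_k|\le2(s-a_k)\quad\text{on the last terrace of }F^k. \tag{8}$$

We shall check in each example that, for all $L>0$,

$$\sum_k|\Delta_k|\,1_{\{|\Delta_k|\le L\}}\le4L. \tag{9}$$

Define $\mathcal H_k$ by

$$f=4\sqrt n\,\epsilon\,F^k*\varphi,\qquad f_i=4\sqrt n\,\epsilon\Big(F^0+\sum_{j<k}\Delta_j1_{\{|\Delta_j|>L\}}\Big)*\varphi,\qquad L=2^{-i}D.$$

By Lemma 3.1 and (9), $\mathcal H_k$ satisfies A.1–A.3 if $\kappa_0$ is small. Its $\epsilon$-critical points lie within distance $6$ of $(a_k+10,\xi_k)$.

We write a query as $q=(x,L)$. It has $L\le D$ and costs $(\kappa_0/L)^\beta$ work units. We say that it *sees* stage $j$ if $|\Delta_j|>L$ somewhere in $N_x$. If it sees none of the stages $k,\ldots,k'-1$, then the queried functions in $\mathcal H_k$ and $\mathcal H_{k'}$ coincide near $x$. Their values and all their derivatives at $x$ then agree.

### 3.3. Three constructions

**Example 1: Nested cones.** Put $\ell_0=D/10$ and $\ell_{k+1}=\ell_k^{1/(2n)}$. Let $K$ be the last index for which $\ell_K$ exceeds a sufficiently large constant. Then $K\ge c\log\log(1/\epsilon)$.

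Put $a_0=10$. Independently draw $a_{k+1}-a_k$ uniformly from $[\ell_k,2\ell_k]$ and $u_k$ uniformly from $[-\frac12,\frac12]^m$. The path has velocity $u_k$ on $[a_k+10,a_{k+1}]$, and the terraces are

$$\Omega_k=\{|y-\xi_k|\le s-a_k\le3\ell_k\}.$$

T.1 holds because $|\gamma(s)-\xi_k|\le(s-a_k-10)_+$ for $s\ge a_k$. For T.2 take $v=\operatorname{sgn}(y-\xi_k)$. If $|y-\xi_k|\ge1$, then $|y-\xi_k|-s$ is constant along $(1,v)$ in $N_x$. Otherwise $\rho(x)>5$ gives $|s-a_k|>4$, so $N_x$ misses the lateral boundary of the cone. The terraces are compatible because $\Omega_{k+1}$ has distance at least $1$ from the complement of $\Omega_k$.

The stage $\Delta_k$ vanishes outside $\Omega_k$, so $|\Delta_k|\le6\ell_k$ by (8). Let $j$ be the last index with $x\in\Omega_j$. Then $\Delta_k(x)=0$ for $k>j$, and $|\Delta_k(x)|=2(a_{k+1}-a_k)$ for $k\le j-2$. These last numbers decrease by a factor of at least $2$ with each $k$, which proves (9).

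**Example 2: Sheets with hidden exits.** Let $n\ge4$ and $\beta<n/2$. Put

$$R=D^{\beta/m},\qquad\ell=D^{2\beta/n},\qquad K=\lfloor D/(5\ell)\rfloor.$$

As $\epsilon\to0$, the numbers $R$, $\ell/R$ and $D/\ell$ tend to infinity. Draw independently and uniformly

$$a_k\in[(4k+1)\ell,(4k+2)\ell],\quad\theta_k\in[2R,3R],\quad u_k\in[-\tfrac12,\tfrac12]^{m-1},\quad w_k\in[-\tfrac12,\tfrac12]^m.$$

Put $b_k=a_k+4R$, and let $e_m$ be the last unit vector of $\mathbb R^m$. The velocity of the path is

- $(u_k,0)$ on $[a_k+10,a_k+R]$,
- $e_m$ on $[a_k+\theta_k,b_k]$,
- $w_k$ on $[b_k,b_k+\ell]$,

and zero at all other times. The last terrace of $F^k$ is the sheet

$$\Pi_k=\{|y-\xi_k|\le s-a_k\le4R,\ |y_m-\xi_{k,m}|\le6\}.$$

In the functions $F^j$ with $j>k$ it is enlarged to $\Pi_k\cup\Sigma(a_k,b_k)$. To check the conditions for $F^k$, we let the path rest after $a_k$.

T.1 follows as in Example 1. So does T.2 where $N_x$ misses $\Sigma(a_k,b_k)\setminus\Pi_k$, since the slab $|y_m-\xi_{k,m}|\le6$ recedes along the same vector as the cone.

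At the remaining points, $N_x$ is far from the lateral boundary of the cone. The terrace there is

$$\{s\le b_k\}\cap\big(\{|y_m-\xi_{k,m}|\le6\}\cup\{\rho\le6\}\big).$$

Up to time $b_k$, only the coordinate $\gamma_m=\xi_{k,m}+(s-a_k-\theta_k)_+$ of the path varies there. So T.2 holds with $v=e_m$ if $y_m\ge\gamma_m(s)$, and with $v=0$ otherwise.

The lifetimes are far apart, so the terraces are compatible. At most two stages are nonzero at any point, which gives (9).

**Example 3: Pruned trees.** Let $\beta<n-1$. Put $t_j=10\cdot2^j$, and let $\ell$ be the largest $t_j$ not exceeding $D^{(1+\beta)/n}$. Put $a_k=10+k\ell$ and $K=\lfloor D/(2\ell)\rfloor$.

A *scalar branch* is a function of $t$ that vanishes for $t\le10$ and is constant for $t\ge\ell$. If its value at $t_j<\ell$ is $p$, it moves linearly to $2p$ at time $t_{j+1}-10$. It then moves at unit speed to $2p+10$ or $2p-10$. By induction, the $2^j$ possible values at $t_j$ are spaced $20$ apart, are bounded by $t_j-10$, and determine the earlier choices. In particular, scalar branches are 1-Lipschitz.

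A *branch* from $(a_k,\xi_k)$ is a map $\pi(s)=\xi_k+(\pi_1,\ldots,\pi_m)(s-a_k)$ whose components $\pi_i$ are scalar branches. During $[t_j,t_{j+1}]$, a uniformly random scalar branch is within $10$ of a point distributed uniformly over $2^j$ positions at least $20$ apart. Hence a uniformly random branch satisfies, for every $y$,

$$\mathbb P(|y-\pi(s)|\le30)\le C(s-a_k)^{-m},\qquad9\le s-a_k\le\ell+1. \tag{10}$$

The $j$th *piece* of $\pi$ is the union of the sleeves over $[a_k,a_{k+1}]$ of all branches agreeing with $\pi$ up to time $a_k+t_j$, restricted to $t_j<s-a_k\le t_{j+1}$. For $j=0$ we restrict to $0\le s-a_k\le t_1$ instead.

Given a nonempty set $\mathcal A_k$ of branches, let $\Omega_k$ be the union of all their pieces. On $[a_k,a_{k+1}]$ the path follows a member of $\mathcal A_k$. These choices are made in Theorem 4.5. For any choice, T.1 holds, and every $(s,y)\in\Omega_k$ satisfies $|y-\pi(s)|\le26$ for some $\pi\in\mathcal A_k$.

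To check T.2 we may assume $s-a_k>4$, since otherwise $N_x$ misses $\Omega_k$. First let $\mathcal A_k$ contain all branches. Then $\Omega_k$ is described by $s\le a_{k+1}$ and, for each $i$, by the condition that $(s-a_k,y_i-\xi_{k,i})$ lies in the planar union of the scalar sleeves. Within the projection of $N_x$, the lateral boundary of this planar set is empty, or is one 1-Lipschitz graph, or consists of the two sides of an opening fork. In the second case take $v_i=\pm1$, pointing out of the set. In the other two cases take $v_i=0$. Then $\Omega_k$ recedes along $(1,v)$.

Now let $\mathcal A_k$ be arbitrary. Distinct pieces with the same index are at least $8$ apart at equal times. So $N_x$ meets at most one piece, or a piece and one of its successors. A successor is kept only if its predecessor is kept. In $N_x$, the set $\Omega_k$ is therefore empty, or is the full tree, or is the full tree cut off after some time $a_k+t_j$. The same $v$ works in each case.

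Consecutive lifetimes meet only at $a_{k+1}$, and near that time $\Omega_{k+1}\subset\{\rho\le1\}$. So the terraces are compatible. At most two stages are nonzero at any point, which gives (9).

## 4. Cost of derivative free multilevel methods

We first analyze the algorithms of Section 2. Assumptions A.1–A.3 hold throughout.

**Lemma 4.1.** *Let $\beta>n/2$ and $0<\eta\le8/\delta$. With $C\eta^{-\beta}$ work units, the model (3) gives an estimate of $\Phi(z)$ with precision $\eta$. It also gives a point $x$ with $|x-z|\le1/2$ and $f(x)\le\delta(\Phi(z)+2\eta)$.*

*Proof.* By (2) and the standard interpolation estimate,

$$|Q_z-f|\le2^{-k}+C\sum_{i=0}^k2^{-i}2^{-2\mu(k-i)}\le C2^{-k}$$

on the cube, because $2\mu>1$. The evaluations cost at most $C\sum_{i\le k}2^{n\mu(k-i)}2^{\beta i}\le C2^{\beta k}$, because $n\mu<\beta$. Take the least $k\ge0$ for which the error bound is at most $\eta\delta$. Then $2^k\le C/(\eta\epsilon)$, and the minimum and a minimizer of $Q_z$ have the required properties. □

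**Lemma 4.2.** *Let $\beta>n/2$ and let $z$ be stable. The final descent outputs an $\epsilon$-critical point after at most $C$ work units.*

*Proof.* Stability and Lemma 4.1 give $f\ge f(x_0)-3\delta$ on the ball $\|x-x_0\|\le1$. The stored gradient of $d_i$ was computed within distance $(p_i-1)h$ of $x_t$. Since $\nu>0$, (2) gives

$$\|v_t-\nabla g(x_t)\|\le2^{-k}+Ch\sum_{i\le k}\big(2^{-i}+2^{-\nu(k-i)}\big)\le\frac\epsilon{16}$$

when $h/\epsilon$ is small. As $\|\nabla^2g\|\le2$, each step decreases $g$ by at least $3h\epsilon/16-h^2\ge h\epsilon/8$.

Suppose $\|x_t-x_0\|\le1/2$. Then $x_{t+1}$ lies in the unit ball about $x_0$, and $g(x_{t+1})\le g(x_0)$ gives $\|x_{t+1}-x_0\|^2\le12\delta/\epsilon<1/4$. So all iterates stay within $1/2$ of $x_0$, and the number of steps is $N\le C/\epsilon$. At termination, $\|\nabla f(x_t)\|\le\epsilon/4+\epsilon/16+\epsilon/4<\epsilon$.

Since $\nu<\beta-1$, the evaluations cost at most

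$$C\sum_{i\le k}2^{\beta i}(1+N/p_i)\le C2^{\beta k}+CN2^{(\beta-1)k}\le C\epsilon^{-\beta}.\qquad\square$$

**Theorem 4.1.** *Let $\beta>n/2$. Algorithm R, followed by the final descent, always finds an $\epsilon$-critical point. Its expected cost is at most $C\log\log(1/\epsilon)$ work units.*

*Proof.* We say that a call $\mathrm{Search}_j(G,U,z)$ is *admissible* if $z\in U$, if $G\ge G(z)$ on $\partial U$, and if $G-\Phi$ has Lipschitz constant at most $\sum_{i<j}r_i^{-\tau}$. We show by downward induction on $j$ that an admissible call either stops with a stable point or returns $w\in U$ with $G(w)\le G(z)-r_j$.

Let $j=J$. Each move decreases $G$ by at least $1/10$. If the call stops at $z$, then every neighbor $w$, in $U$ or in $\partial U$, has $G(w)\ge G(z)-1/2$. By (5), $z$ is stable.

Let $j<J$. We have $G'\ge G$ and $G'(z_1)\le G'(z)=G(z)$, so the call in Step 2 is admissible. If it returns, then $G'(z_2)\le G'(z_1)-9\eta$. Every accepted point $w$ then satisfies

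$$G'(w)\le G'(z_2)+4\eta\le G'(z_1)-5\eta. \tag{11}$$

If such a point lies outside $\Lambda$, then $G(w)\le G'(w)-r_j\le G(z)-r_j$, as required.

Suppose instead that Step 4 is reached. A point of $\partial U'$ was either rejected or lies in $\partial U$. In both cases its value of $G'$ is at least $G'(z_2)\ge G'(z_3)$. So the call in Step 4 is admissible. It cannot return, since $G'\ge G'(z_3)-4\eta$ on $U'$ by (4), while $r_{j+1}=9\eta$. It therefore stops with a stable point. This completes the induction.

The initial call is admissible, and it cannot return because $r_0>\Phi(0)-\inf\Phi$. So the search always finds a stable point.

We next count the calls. At each depth at most one call fails to return. Only such a call can reach Step 4, and every other call makes at most one recursive call. The number of calls thus grows by at most one from each depth to the next, so there are at most $j+1$ calls at depth $j$.

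Consider a call with $j<J$, conditioned on the past. Order $\Lambda$ by increasing $G'$, placing the points outside $U$ last. By (4) and (11), every accepted point of $\Lambda$ precedes all the drawn points. The expected number of points that do so is at most

$$\sum_{i=1}^{\#\Lambda}(1-i/\#\Lambda)^M\le\#\Lambda/M\le M.$$

Each of them causes at most $3^n$ tests. By Lemma 4.1, the expected cost of the call, without its recursive calls, is at most

$$CM\eta^{-\beta}\le Cr_j^{(1+\tau)n/2-(1-\tau)\beta}\le Cr_j^{-\tau}.$$

A call at depth $J$ costs at most $C$. By (5), the total expected cost is at most $C(J+1)$. Lemma 4.2 finishes the proof. □

**Theorem 4.2.** *Let $\beta>n-1$. Algorithm D, followed by the final descent, finds an $\epsilon$-critical point with at most $C$ work units.*

*Proof.* Note that $\beta>n/2$, so Lemmas 4.1 and 4.2 apply. We show that the algorithm maintains

$$\Phi(w)\ge\Phi(z)-\sigma|w-z|\qquad\text{for all }w\in\partial\Lambda. \tag{12}$$

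Initially this follows from $\Phi(0)-\inf\Phi\le1/\delta$. In Step 1, (4) and (12) give $G(w)\ge G(z')$ on $\partial\Lambda$, and $G(w)\ge G(z')-4\eta$ on the removed section. Also,

$$G(w)-G(z')\le\Phi(w)-\Phi(z')+\sigma|w-z'|.$$

On the removed section $|w-z'|\ge\lambda/6$, so $4\eta\le24\lambda^{-\tau}|w-z'|$. The new boundary is contained in the union of the old boundary and this section. Hence (12) persists.

Each cut multiplies one side by at most $2/3$. The increments of $\sigma$ therefore sum to at most $C\lambda_0^{-\tau}\le1/4$. The cuts cost at most $C\sum\lambda^{n-1-(1-\tau)\beta}\le C$, where the sum runs over all cuts.

Step 2 costs at most $C$. Its point $z'$ satisfies $G\ge G(z')-1/2$ on $\Lambda\cup\partial\Lambda$. Since $\sigma\le1/2$, this point is stable. □

We turn to the lower bounds. In Examples 1 and 2, let $\mathcal F_k$ be generated by the draws that define $F^0,\ldots,F^k$. For a fixed query $q$, integrate over the remaining draws to define

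$$P_k(q)=\mathbb P(q\text{ sees some stage }j\ge k\mid\mathcal F_k).$$

In both examples, for $k<K$, a fixed point is $\epsilon$-critical for $\mathcal H_K$ with conditional probability at most $1/6$. Indeed, the conditional density of $\xi_K$ is at most $C\ell_{K-1}^{-m}$ in Example 1 and at most $C\ell^{-m}$ in Example 2.

**Lemma 4.3.** *Suppose that, in Example 1 or 2,*

$$\sum_{k<K}P_k(q)\le CL^{-\beta} \tag{13}$$

*for every query $q=(x,L)$ and every outcome of the draws. Then $W_{\rm ran}(\epsilon)\ge cK$.*

*Proof.* Run a method on the random hierarchy $\mathcal H_K$. Let $Z_k$ be the sum of $P_k(q)$ over its queries.

Condition on $\mathcal F_k$ and on the random seed of the method. Its run on $\mathcal H_k$ is then a fixed sequence of queries. Take the longest initial segment, possibly infinite, on which the sum of $P_k$ is at most $1/6$. With conditional probability at least $5/6$, no query of this segment sees a stage $j\ge k$. The run on $\mathcal H_K$ then has the same initial segment with the same answers.

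In that event there are two possibilities. If the segment is followed by another query, the run on $\mathcal H_K$ also makes that query, and $Z_k>1/6$. Otherwise the run on $\mathcal H_K$ has a fixed output or no output. Consequently

$$\mathbb P(\text{success and }Z_k\le1/6)\le1/6+1/6.$$

The method succeeds with probability at least $2/3$, so $\mathbb EZ_k\ge1/18$. By (13), $\sum_kZ_k$ is at most $C$ times the cost of the run. The expected cost is therefore at least $cK$. □

**Theorem 4.3.** *If $\beta\le n-1$, then $W_{\rm ran}(\epsilon)\ge c\log\log(1/\epsilon)$.*

*Proof.* We verify (13) for Example 1. If $q=((s,y),L)$ sees a stage $j\ge k$, then $L<6\ell_k$ and one of two events occurs.

The first event is that $(s,y)$ lies within $4\ell_{k+1}$ of $(a_{k+1},\xi_{k+1})$. Given $\mathcal F_k$, the latter point has density at most $C\ell_k^{-n}$. Since $\beta\le m$, this event has probability at most

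$$C\ell_{k+1}^n\ell_k^{-n}=C\ell_k^{-1/2}\ell_k^{-m}\le C\ell_k^{-1/2}L^{-\beta}.$$

The sum of these bounds over $k$ is at most $CL^{-\beta}$.

The second event is that $q$ sees stage $k$ on the tube over $(a_k+10,a_{k+1}]$. Put $t=s-a_k$. By (8), this requires

$$\max(9,L/3)\le t\le2\ell_k+1,\qquad|y-\xi_k-(t-10)u_k|\le5.$$

The last condition has probability at most $Ct^{-m}\le Ct^{-\beta}$. If two indices $k<j$ both satisfy the condition on the time, then $s-a_k\ge\ell_k\ge2(s-a_j)$. The sum over $k$ is thus dominated by a geometric series, and is at most $CL^{-\beta}$. Lemma 4.3 gives the result. □

**Theorem 4.4.** *If $n\ge4$ and $\beta<n/2$, then $W_{\rm ran}(\epsilon)\ge c\,\epsilon^{-(n-2\beta)/n}$.*

*Proof.* In Example 2, $K\ge c\epsilon^{-(n-2\beta)/n}$, so it suffices to verify (13). A query with $s<0$ or $s\ge4(K+1)\ell$ sees no stage. Let $4j\ell\le s<4(j+1)\ell$ with $0\le j\le K$. Then $P_k(q)=0$ for $k>j$.

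Let $k=j<K$. Only stage $j$ can be seen. Before time $a_j+\theta_j$ this stage is confined to the tube inside $\Pi_j$. By (8), seeing it there requires $t=s-a_j\in[\max(9,L/3),3R+1]$. It also requires the first $m-1$ coordinates of $\gamma(s)$ to be within $5$ of those of $y$. By the choice of $u_j$, this has probability at most $Ct^{-(m-1)}$. That is at most $CL^{-\beta}$, because $\beta<n/2\le n-2$.

Seeing stage $j$ at a later time requires $s\ge a_j+\theta_j-1$ and $|y-\gamma(s)|\le7$. Given $w_j$, this confines $u_j$ to a cube of side $C/R$ and $\theta_j$ to an interval of length $C$. The probability is at most $CR^{-m}=CD^{-\beta}$. Since $L\le D$, we get $P_j(q)\le CL^{-\beta}$.

Let $k<j$. A stage can be seen only if $N_x$ meets $\{\rho\le6\}$ or $\Pi_j$. Fix all draws except $w_k,\ldots,w_{j-1}$. Near time $s$, both sets are then fixed sets translated in $y$ by $\ell(w_k+\cdots+w_{j-1})$. By the standard density bound for sums of independent uniform variables, this translation has density at most $C\ell^{-m}(j-k)^{-m/2}$.

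The translations for which $N_x$ meets $\{\rho\le6\}$ have volume at most $C$. Those for which it meets $\Pi_j$ have volume at most $CR^{m-1}$. There are none of the latter unless $a_j\in[s-4R-1,s+1]$, which has probability at most $CR/\ell$. Therefore

$$P_k(q)\le C\big(\ell^{-m}+R^m\ell^{-n}\big)(j-k)^{-m/2}\le CD^{-\beta}(j-k)^{-m/2}.$$

Since $m\ge3$, the sum over $k<j$ is at most $CD^{-\beta}\le CL^{-\beta}$. □

**Theorem 4.5.** *If $\beta<n-1$, then $W_{\rm det}(\epsilon)\ge c\,\epsilon^{-(n-1-\beta)/n}$.*

*Proof.* We use Example 3, in which both $K$ and $\ell^mD^{-\beta}$ have order $\epsilon^{-(n-1-\beta)/n}$. Fix a deterministic method that is always correct, and small constants $\kappa_1,\kappa_2$. Every query costs at least $cD^{-\beta}$. So we are done if the method makes more than $\kappa_1\ell^m$ queries on some hierarchy. Assume that it never does.

A branch $\pi$ from $(a_k,\xi_k)$ is *clear* of a list of queries if $|y-\pi(s)|>30$ for every listed point with $a_k-1\le s\le a_{k+1}+1$. We construct $\mathcal H_k$ together with an initial segment $X_k$ of the run on $\mathcal H_k$. The set $\mathcal A_k$ will consist of the branches clear of $X_k$, and will contain at least half of all branches. We start with $X_0$ empty.

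Put $Y_k=[a_k+9,a_{k+1}+1]$. Extend $X_k$ to the longest initial segment $X_{k+1}$ of the run on $\mathcal H_k$ such that the new queries with $s\in Y_k$ satisfy $\sum L^{-\beta}\le\kappa_2$. Draw a uniformly random branch $\pi$ from $(a_k,\xi_k)$, and put $\xi_{k+1}=\pi(a_{k+1})$. Consider four events.

(a) The branch $\pi$ is not in $\mathcal A_k$. This has probability at most $1/2$.

(b) Some new query has $s\in Y_k$, $L\le3(s-a_k)$ and $|y-\pi(s)|\le5$. By (10) and $\beta<m$, this has probability at most $C\kappa_2$.

(c) Fewer than half of the branches from $(a_{k+1},\xi_{k+1})$ are clear of $X_{k+1}$. By (10) applied to $\xi_{k+1}$, a fixed query blocks a branch with fixed scalar components with probability at most $C\ell^{-m}$. By Markov's inequality, (c) has probability at most $C\kappa_1$.

(d) The segment $X_{k+1}$ is the whole run, and its output is within $6$ of $(a_{k+1}+10,\xi_{k+1})$. This has probability at most $C\ell^{-m}$.

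For small $\kappa_1,\kappa_2$ and $\epsilon$, some branch avoids all four events. Let the path follow it, and let $\mathcal A_{k+1}$ be the set of branches clear of $X_{k+1}$. This defines $\mathcal H_{k+1}$.

No query of $X_{k+1}$ sees stage $k$. The new terrace and the tube after $a_{k+1}$ lie within $26$ of branches clear of $X_{k+1}$. The tube over $(a_k+10,a_{k+1}]$ is missed by $X_k$ because (a) fails. It is not seen by the new queries, by (8) and the failure of (b).

Hence $X_{k+1}$ is an initial segment of the run on $\mathcal H_{k+1}$, with unchanged answers. It is not the whole run, since (d) fails and the method is correct. By the maximality of $X_{k+1}$, the next query has $s\in Y_k$ and raises the sum above $\kappa_2$.

All later hierarchies preserve the answers on $X_{k+1}$, so this next query is also made in the run on $\mathcal H_K$. That run therefore spends at least $\kappa_0^\beta\kappa_2$ work units in each of the $K$ disjoint time intervals $Y_k$. □

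We can now state the main result.

**Theorem 4.6.** *Fix $n\ge2$ and $\beta>0$, and consider the hierarchies satisfying A.1–A.3. As $\epsilon\to0$, the following hold.*

1. *If $\beta>n-1$, then $W_{\rm ran}$ and $W_{\rm det}$ are $\Theta(1)$. If $\beta\le n-1$, both tend to infinity.*
2. *If $n/2<\beta\le n-1$, then $W_{\rm ran}=\Theta(\log\log(1/\epsilon))$.*
3. *$W_{\rm det}=\epsilon^{-o(1)}$ if and only if $\beta\ge n-1$.*
4. *For $n\ge4$, $W_{\rm ran}=\epsilon^{-o(1)}$ if and only if $\beta\ge n/2$.*

*The upper bounds use function values only. The lower bounds remain true if a query also returns the derivatives of $f_i$ at no extra cost.*

*Proof.* We first show that $W_{\rm ran}\ge c$ for every $\beta$. Let $f^\pm=\frac14\|x\|^2\pm2\epsilon\sin x_1$. Put $f_i^\pm=\frac14\|x\|^2$ if $2^{-i}\ge2\epsilon$, and $f_i^\pm=f^\pm$ otherwise. Both hierarchies satisfy A.1–A.3. A common $\epsilon$-critical point would have $\|x\|\le2\epsilon$ and $|\cos x_1|\le1/2$, which is impossible. A method must therefore query a level with $2^{-i}<2\epsilon$ with probability at least $1/3$. Such a query costs at least $2^{-\beta}$ work units.

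Next, the cost $2^{\beta i}$ is nondecreasing in $\beta$. For $\beta'>\beta$, the number of work units at exponent $\beta$ is thus at most $\epsilon^{-(\beta'-\beta)}$ times the number at exponent $\beta'$. Taking $\beta'$ arbitrarily close to $\beta$ in Theorems 4.1 and 4.2 gives the bounds $\epsilon^{-o(1)}$ at $\beta=n/2$ and at $\beta=n-1$.

The other assertions are Theorems 4.1–4.5. Whenever the lower bound proofs used the equality of two answers, the queried functions agreed in a neighborhood of the query point. So those proofs also apply when derivatives are returned. □

The constants are not uniform in $n$. We do not determine the exact exponents in the polynomial ranges, or the exact orders of $W_{\rm ran}$ at $\beta=n/2$ and of $W_{\rm det}$ at $\beta=n-1$. Theorem 4.4 does not cover $n=2,3$.
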